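# Distinguishing causal graphs from overlapping datasets is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when two causal graphs can be told apart by several datasets, each of which measures only some of the variables. For one complete dataset and no latent variables, Markov equivalence gives the answer. We show that for overlapping datasets no algorithm does. Under the Markov and faithfulness assumptions, with finite state spaces of unspecified size, distinguishability is undecidable even for two trees and datasets of two variables each. If latent variables are allowed, then for every fixed $k\ge 2$ it is undecidable even when all sets of $k$ variables are measured. Hence the number of variables that must be measured jointly to distinguish two graphs is not computable. These results hold with or without the assumption of strict positivity. The proof also shows that conditional independence implication is undecidable for strictly positive distributions, even when each statement involves only three variables.

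**Keywords:** Causal discovery, overlapping datasets, faithfulness, conditional independence, undecidability

## 1 Introduction

Suppose that two causal graphs are under consideration and that several studies are available, none of which measures every variable. This work concerns whether such studies can decide between the graphs, given unlimited samples.

For a single complete dataset the question is settled. Two directed acyclic graphs (DAGs) share a faithful distribution if and only if they are Markov equivalent (Spirtes et al., 2000, Chapter 4). This holds if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). Conditional independence tests therefore make every distinction that can be guaranteed.

Constraint-based methods for overlapping datasets treat two graphs as equivalent if they imply the same conditional independencies within each dataset. This loses information, since a graph also constrains how the marginal distributions of different datasets relate to each other. One would like a counterpart of the Verma–Pearl criterion that accounts for these constraints. It would tell us, for example, whether a planned collection of studies is adequate or whether a larger joint study is needed.

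We show that no computable criterion exists. This is so for two trees observed through a given collection of pairs. It is also so for two graphs with latent variables observed through all sets of a fixed size. In both cases neither graph implies any conditional independence within a dataset, so the difficulty lies entirely in comparing datasets.

### 1.1 Related work

The ION, IOD and COmbINE algorithms find the graphs that agree with the independencies in each dataset (Tillman et al., 2008; Tillman and Spirtes, 2011; Triantafillou and Tsamardinos, 2015). Mayo-Wilson (2011, 2014) studies what is lost when at most $k$ variables are measured together, and Kocaoglu (2023) characterises equivalence under small conditioning sets. The equivalence notions in these works are defined through independence and are decidable.

Budroni et al. (2016) consider the marginal distributions themselves and give a sufficient condition for causal structures to be indistinguishable, without requiring faithfulness. Trees are determined by all pairwise marginals (Chow and Liu, 1968), and Dress et al. (2012) study which pairs suffice when the data are additive distances. For a known graph, Kivva et al. (2026) show that do-calculus is incomplete for identifying effects from arbitrary marginals. Our question concerns the graph itself.

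Li (2023) and Kühne and Yashfe (2022) proved that conditional independence implication is undecidable, and Li (2024) extended this to the statements implied by two DAGs together. Like them, we reduce from a word problem. Their encodings use deterministic relations between variables, which strictly positive distributions cannot satisfy. Ours uses only products of pairwise conditional expectation operators. To our knowledge, the strictly positive case was open.

### 1.2 Overview

Section 2 defines distinguishability, and Section 3 introduces the matrix equations behind the reduction. Sections 4 and 5 contain the two main results, and Section 6 their consequences. Section 7 discusses limitations. Terminology and cited results are collected in Appendix A, the encoding in Appendix B, and the proofs in Appendix C.

## 2 Overlapping datasets

All variables have finite state spaces, whose sizes are not part of the input. A *design* $\mathcal D$ is a collection of sets of observed nodes, called datasets, that together cover these nodes. All datasets describe the same population.

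**Definition 1 (Distinguishability).** Two causal graphs $G_1,G_2$ with the same observed nodes are *indistinguishable* under $\mathcal D$ if there are distributions $P_1$ faithful to $G_1$ and $P_2$ faithful to $G_2$ that have the same marginal on every dataset. We call $(P_1,P_2)$ a *witness*. If no witness exists, the graphs are *distinguishable*.

For one complete dataset, this is the weak faithful indistinguishability of Spirtes et al. (2000). If a witness exists, no procedure can choose consistently between the graphs for all faithful distributions. Otherwise, the marginals always determine which of the two is correct.

**Example 1.** Let $G_1$ be $a\to b\to c$, let $G_2$ be $a\to c\to b$, and let all pairs be measured. Neither graph implies an independence in any dataset. However, a distribution faithful to $G_1$ satisfies
$$I(a;b)-I(a;c)=I(a;b\mid c)>0,$$
where $I$ is mutual information, and under $G_2$ the difference is negative. The graphs are distinguishable.

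**Remark 1.** Suppose there are no latent variables and, in both graphs, each node is measured together with its parents. A standard entropy argument then applies. Any witness satisfies $H(P_2)\le\sum_v H(X_v\mid X_{\mathrm{pa}_{G_1}(v)})=H(P_1)$, and the reverse inequality holds by symmetry. Equality forces $P_1=P_2$, so indistinguishability is Markov equivalence.

## 3 Triple systems

The distribution of two variables $X_a,X_b$ determines the operator $C(a,b):\phi\mapsto \mathbb E[\phi(X_b)\mid X_a]$. The independence $a\perp c\mid b$ implies $C(a,c)=C(a,b)C(b,c)$. Unlike the independence, this equation can be checked from pairwise datasets. We first study such equations on their own.

**Definition 2 (Triple system).** A *triple system* $(\mathbf U,\mathcal T)$ consists of a finite set $\mathbf U$ and a set $\mathcal T$ of ordered triples of distinct elements. A *solution* consists of finite-dimensional real inner product spaces $H_a$ and linear maps $C(a,b):H_b\to H_a$, for distinct $a,b\in\mathbf U$, such that $C(b,a)=C(a,b)^*$ and
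$$C(a,c)=C(a,b)\,C(b,c)\qquad\text{for all }(a,b,c)\in\mathcal T.$$

Throughout, $\Gamma$ is a fixed finitely presented group, and $w$ is a non-empty word in its generators and their inverses. We call $w$ *finitely trivial* if it represents the identity in every finite quotient of $\Gamma$. By a theorem of Slobodskoi (Appendix A), we can choose $\Gamma$ so that this property is undecidable.

**Proposition 1.** *From $w$ one can compute a triple system $(\mathbf U,\mathcal T)$ and elements $p,q,r\in\mathbf U$ with the following properties. The triple $(p,r,q)$ belongs to $\mathcal T$, no triple ends in $p$, and no two triples have the same three elements. Moreover:*

*(i) If $w$ is finitely trivial, every solution satisfies*
$$C(p,r)=C(p,q)\,C(q,r).\tag{1}$$

*(ii) Otherwise, there is an $N$ such that for every $\varepsilon\in(0,1)$ some solution by $N\times N$ matrices violates (1). In this solution every $C(a,b)$ has operator norm at most $\varepsilon$, non-negative entries and no zero row.*

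Appendix B describes the system and Appendix C gives the proof. The equations cannot force an operator to be invertible or to be the identity. Instead, they force the group relations to hold up to a common self-adjoint factor, whose non-zero eigenspaces then carry representations of $\Gamma$.

## 4 Two trees and pairwise datasets

We now enforce all equations of the triple system with two trees. Let $\mathbf V=\mathbf U\cup\mathcal T$, so that each triple is also a node. Add a root $o$.

- **The tree $G_1$.** For each $c\in\mathbf U$, list the triples ending in $c$ as $\tau_1,\dots,\tau_n$, and include the path $o\to\tau_n\to\dots\to\tau_1\to c$. If $n=0$, this is the edge $o\to c$. We call $\{c,\tau_1,\dots,\tau_n\}$ the *branch* of $c$.
- **The tree $G_2$.** Include $o\to c$ for each $c\in\mathbf U$, and $b\to\tau$ for each $\tau=(a,b,c)\in\mathcal T$.
- **The design $\mathcal D$.** Include $\{o,p\}$, all pairs in $\mathbf U$, and the pairs $\{a,\tau\}$ and $\{b,\tau\}$ for each $\tau=(a,b,c)\in\mathcal T$.

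**Example 2.** Consider a triple $\tau=(a,b,c)$. The tree $G_2$ implies $C(a,\tau)=C(a,b)C(b,\tau)$. All three pairs are measured, so this equation holds for both distributions of a witness. In $G_1$, the node $\tau$ separates $c$ from $a$ and from $b$. Multiplying on the right by the operator $C(\tau,c)$ of $P_1$ therefore gives $C(a,c)=C(a,b)C(b,c)$. Every witness satisfies this equation, although neither tree implies $a\perp c\mid b$.

**Proposition 2.** *If $w$ is finitely trivial, $G_1$ and $G_2$ are distinguishable under $\mathcal D$. Otherwise they have a strictly positive witness. Hence distinguishability is undecidable for two rooted trees without latent variables and datasets of size two, whether or not strict positivity is assumed.*

The proof is in Appendix C. If (1) holds, a chain of data processing inequalities closes into a cycle and forces an independence that $G_1$ does not imply. Otherwise, we build a witness from the matrices in Proposition 1(ii). Since the trees have no colliders, the result also applies to undirected tree models.

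## 5 All datasets of a given size

Proposition 2 uses a design tailored to the graphs. With latent variables, we can instead measure every set of $k$ observed variables, so that the input consists of the two graphs alone.

Let $F_1$ be the tree $G_1$ with $o$ latent. Call a pair of nodes in $\mathbf V$ *confounded* unless it is $\{a,\tau\}$ or $\{b,\tau\}$ for some $\tau=(a,b,c)$. Let $F_2$ have the edge $b\to\tau$ for each $\tau=(a,b,c)$, and a separate latent root with children $v,v'$ for each confounded pair $\{v,v'\}$.

For $k\ge2$, obtain $F_1^k$ and $F_2^k$ by adding $k-2$ observed nodes $\mathbf Z$. In both graphs, these nodes form the same complete DAG and are parents of every node in $\mathbf V$.

**Proposition 3.** *Fix $k\ge2$, and let the design consist of all sets of $k$ observed nodes. If $w$ is finitely trivial, $F_1^k$ and $F_2^k$ are distinguishable. Otherwise they have a strictly positive witness. Hence distinguishability from all $k$-variable marginals is undecidable, whether or not strict positivity is assumed.*

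The proof is in Appendix C. The latent variables let $F_2$ reproduce the pairs that Section 4 left unmeasured. The nodes in $\mathbf Z$ act as one-time pads and reduce general $k$ to $k=2$.

**Remark 2.** Datasets of size $k+1$ always distinguish these graphs, because $F_2^k$ implies $a\perp\tau\mid\{b\}\cup\mathbf Z$ and $F_1^k$ does not. What cannot be decided is whether the additional variable is needed.

## 6 Consequences

**Corollary 1.**

*(i) In the setting of either Proposition 2 or Proposition 3, no sound proof system with mechanically checkable proofs establishes distinguishability whenever it holds.*

*(ii) In either setting, no computable function of the input bounds the sizes of the state spaces, observed and latent, needed for a witness.*

*(iii) The least $k$ for which two graphs with latent variables are distinguishable from all $k$-variable marginals is not computable, even when it is known to be finite.*

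Reading each triple as an independence statement gives a further result.

**Proposition 4.** *Consider statements $a\perp c\mid b$ about three single variables. It is undecidable whether a finite list of such statements implies another one for all strictly positive distributions on finite state spaces. The same holds for non-singular jointly Gaussian random vectors of unrestricted dimensions.*

Both results are proved in Appendix C.

## 7 Discussion

We have shown that no computable criterion determines which causal graphs can be distinguished from overlapping datasets. Independence tests can be supplemented by valid comparisons between datasets, as in Example 1, but every effective collection of such rules is incomplete.

The results need state spaces of unbounded size. If all sizes are given, the problem is decidable by Tarski's theorem. Our notion of distinguishability is also a worst-case one: two graphs with a witness may still be distinguishable at almost all parameter values. We have not settled whether one can decide that two graphs generate exactly the same set of marginals.

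Three further cases are not covered. The first is a single complete dataset with latent variables. The second is Proposition 3 without latent variables. The third is that of two graphs respecting a common known temporal order. Our trees order the variables differently, and it would be useful to know for which graphs and designs temporal knowledge restores decidability.

## Appendix A. Terminology

**Graphs and distributions.** A *causal graph* is a DAG whose nodes are marked as observed or latent. A distribution of the observed variables is *compatible* with the graph if it is the marginal of a distribution that factorises according to the DAG. It is *faithful* if, in addition, $X_v$ and $X_{v'}$ are dependent given $X_S$ whenever the observed nodes $v,v'$ are d-connected given the observed set $S$. The corresponding property for sets of nodes follows. We write $a\perp c\mid S$ for conditional independence of the variables.

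**Operators.** Given a distribution, discard states of probability zero. Let $H_a$ be the space of real functions of $X_a$, with inner product $\mathbb E[\phi\phi']$. The operator $C(a,b)\phi=\mathbb E[\phi(X_b)\mid X_a]$ depends only on the marginal of $\{a,b\}$, and its adjoint is $C(b,a)$. We use two facts.

- **(A1)** If $a\perp c\mid b$, then $C(a,c)=C(a,b)C(b,c)$, by iterated expectation.
- **(A2)** If $C(a,c)=C(a,b)C(b,c)$, then $I(a;c)\le I(a;b)$. Indeed, the equation says that $P(x_c\mid x_a)=\sum_{x_b}P(x_c\mid x_b)P(x_b\mid x_a)$, so the data processing inequality applies.

**Groups.** We use the following published results.

*Slobodskoi's theorem* (Slobodskoi, 1981; in this form, Bridson and Wilton, 2015, Theorem 2.1). There is a finitely presented group $\Gamma$ for which the set of words having a non-trivial image in some finite quotient is recursively enumerable but not recursive.

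*Malcev's theorem* (Malcev, 1940). In a finitely generated group of invertible matrices over a field, every non-identity element has a non-trivial image in some finite quotient.

In particular, a finitely trivial word acts as the identity in every finite-dimensional representation of $\Gamma$.

## Appendix B. Construction of the triple system

**Step 1: relations.** Let $\Sigma$ contain the symbol $1$ and a symbol for each generator of $\Gamma$ and for its inverse. Add a new symbol for each non-empty prefix of $w$ and each non-empty proper prefix of a defining relator. The symbol $1$ stands for the empty prefix and for each entire relator. Write $u$ for the symbol of $w$.

Let $\mathcal R$ consist of the following relations, each of the form $fg=h$:

- $1g=g$ for every $g\in\Sigma$;
- $gg^{-1}=1$ for every generator $g$;
- (prefix)(next letter) $=$ (next prefix), along $w$ and along each relator.

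These relations hold when the symbols are evaluated in $\Gamma$. Conversely, suppose square matrices $\pi(g)$ satisfy them and $\pi(1)=I$. Then the matrices of the generators define a representation of $\Gamma$ in which $w$ has image $\pi(u)$.

**Step 2: chains.** Let $m=16|\mathcal R|+12$. The set $\mathbf U$ consists of $\alpha,\beta,p,q,r$ and, for each $g\in\Sigma$, a *chain* of elements $g[1],\dots,g[m]$. For $1\le i<m$, add the triples
$$(\alpha,g[i],g[i+1]),\qquad(g[i],g[i+1],\beta).$$
A *fresh* element of a chain is one with an even index that has not been chosen before. Only $8|\mathcal R|+6$ fresh elements will be needed.

**Step 3: routes.** To add a *route from $s$ to $t$ along $(f,g,h)$*, choose fresh elements $x,y,z$ of the chains of $f,g,h$, respectively, and add the seven triples
$$(s,\alpha,x),\quad(x,\beta,y),\quad(y,\alpha,z),\quad(z,\beta,t),\quad(s,x,y),\quad(s,y,z),\quad(s,z,t).$$
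For each relation $fg=h$, choose fresh elements $s,t$ of the chain of $1$. Add two routes from $s$ to $t$, one along $(f,1,g)$ and one along $(h,1,1)$.

**Step 4: the word.** Add a route from $p$ to $q$ along $(1,u,1)$ and a route from $p$ to $r$ along $(1,1,1)$. Finally, add the triples $(\beta,q,r)$ and $(p,r,q)$.

No triple ends in $p$. Fresh elements are distinct and never consecutive in a chain, so no two triples have the same three elements.

## Appendix C. Proofs

**Proof of Proposition 1.** In any solution, the triples of Step 2 give
$$C(\alpha,g[i+1])\,C(g[i+1],\beta)=C(\alpha,g[i])\,C(g[i],g[i+1])\,C(g[i+1],\beta)=C(\alpha,g[i])\,C(g[i],\beta).$$
Thus $A_g=C(\alpha,g[i])\,C(g[i],\beta)$ does not depend on $i$. The last three triples of a route give $C(s,t)=C(s,x)C(x,y)C(y,z)C(z,t)$. Expanding these factors by the first four triples gives
$$C(s,t)=C(s,\alpha)\,A_fA_g^*A_h\,C(\beta,t).\tag{2}$$

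*(i)* Put $T=A_1$. For a relation $fg=h$, equate the two expressions (2) for $C(s,t)$. Multiply by $C(\beta,s)$ on the left and by $C(t,\alpha)$ on the right. Since $s$ and $t$ lie in the chain of $1$, we obtain
$$T^*A_fT^*A_gT^*=T^*A_hT^*TT^*.$$
Let $\Delta=TT^*$, and let $\Pi$ be the orthogonal projection onto the range of $\Delta$. As $T^*$ and $\Pi$ have the same kernel,
$$\Pi(A_fT^*)(A_gT^*)=\Pi(A_hT^*)\Delta.\tag{3}$$

Put $B_g=\Pi A_gT^*$, so that $B_1=\Delta$. For the relation $1g=g$, equation (3) reads $\Delta B_g=B_g\Delta$. Hence $B_g$ also commutes with $\Pi$, which is a polynomial in $\Delta$, and so $B_g\Pi=B_g$. Equation (3) now becomes
$$B_fB_g=B_h\Delta.$$

Let $E$ be an eigenspace of $\Delta$ with eigenvalue $\lambda>0$. It is invariant under every $B_g$. The maps $\pi(g)=\lambda^{-1}B_g|_E$ satisfy $\pi(1)=I$ and all relations in $\mathcal R$. By Step 1 and Malcev's theorem, $\pi(u)=I$.

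Thus $B_u=\Delta$ on every such $E$. Both operators vanish on $\ker\Delta$, so $B_u=\Delta$. Multiplying by $T^*$ on the left and taking adjoints gives $TA_u^*T=TT^*T$. By (2) for the two routes of Step 4, and by the triple $(\beta,q,r)$,
$$C(p,r)=C(p,\alpha)\,TT^*T\,C(\beta,r)=C(p,\alpha)\,TA_u^*T\,C(\beta,q)\,C(q,r)=C(p,q)\,C(q,r).$$

*(ii)* Take a finite quotient of $\Gamma$ in which $w$ is non-trivial. Let $N$ be its order and $\rho$ its regular representation by permutation matrices. Then $\rho(u)$ has zero diagonal.

Move a unit vector $\psi$ continuously from a coordinate vector to the positive constant unit vector, through vectors with positive entries. The value $\psi^\top\rho(u)\psi$ moves from $0$ to $1$. Choose $\psi$ where it equals $\varepsilon^2$, and put $\Psi=\psi\psi^\top$. Define
$$C(\alpha,g[i])=\varepsilon^iI,\qquad C(g[i],g[i+1])=\varepsilon I,\qquad C(g[i],\beta)=\varepsilon^{m+1-i}\rho(g),$$
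$$C(p,\alpha)=C(\beta,q)=\varepsilon\Psi,\qquad C(q,r)=\varepsilon I,\qquad C(\beta,r)=\varepsilon^2\Psi.$$
Reversed pairs always receive the transposed matrix. The triples of Step 2 and $(\beta,q,r)$ hold, and $A_g=\varepsilon^{m+1}\rho(g)$.

Use the seven triples of each route, in order, to define the matrices of
$$\{s,x\},\ \{x,y\},\ \{y,z\},\ \{z,t\},\ \{s,y\},\ \{s,z\},\ \{s,t\}.$$
None of these pairs was assigned above. Each of the first six contains one of $x,y,z$, so no other route defines it. The pair $\{s,t\}$ of a relation $fg=h$ is defined twice. By (2) the definitions agree, since $\rho(f)\rho(g)=\rho(h)$. Give all remaining pairs the matrix $\varepsilon I$.

It remains to check $(p,r,q)$. By (2),
$$C(p,q)=\varepsilon^{3m+5}\,\Psi\rho(u)^\top\Psi=\varepsilon^{3m+7}\Psi,\qquad C(p,r)=\varepsilon^{3m+6}\Psi.$$
So $C(p,q)=C(p,r)C(r,q)$, as required. However, $C(p,q)C(q,r)=\varepsilon^2C(p,r)\ne C(p,r)$, so (1) fails.

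Every directly assigned matrix is non-negative, has norm at most $\varepsilon$, and has no zero row or column. Products and transposes preserve these properties. ∎

The next lemma gives the first half of both main results. Write $\tau_0=(p,r,q)$.

**Lemma 1.** *Let $w$ be finitely trivial. Let $P_1$ be the marginal on $\mathbf V$ of a distribution compatible with $G_1$. Let $P_2$ be a distribution on $\mathbf V$ such that, for each $\tau=(a,b,c)\in\mathcal T$, it satisfies $a\perp\tau\mid b$ and agrees with $P_1$ on $\{a,b\}$, $\{a,\tau\}$ and $\{b,\tau\}$. Then $P_1$ satisfies $p\perp\tau_0\mid q$.*

**Proof.** Let $C$ denote the operators of $P_1$. By (A1) for $P_2$ and the agreement of the marginals,
$$C(a,\tau)=C(a,b)\,C(b,\tau).\tag{4}$$
In $G_1$, the node $\tau$ d-separates $c$ from $a$ and from $b$. Hence
$$C(a,c)=C(a,\tau)C(\tau,c)=C(a,b)C(b,\tau)C(\tau,c)=C(a,b)C(b,c).$$
The operators on $\mathbf U$ therefore solve the triple system, and (1) holds by Proposition 1.

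Applying (A2) to (4) with $\tau=\tau_0$, and then to (1), gives
$$I(p;\tau_0)\le I(p;r)\le I(p;q).$$
Since $G_1$ implies $p\perp q\mid\tau_0$, we also have $I(p;\tau_0)=I(p;q)+I(p;\tau_0\mid q)$. The last term must be zero. ∎

For the witnesses we use bilinear densities, a special case of the expansions of Lancaster (1958). Let
$$\mathcal X_n=\{0\}\cup\{\pm\sqrt{n+1/2}\;e_i:1\le i\le n\}\subset\mathbb R^n.$$
The uniform distribution on $\mathcal X_n$ has mean zero and identity covariance. All densities below are relative to uniform distributions.

**Lemma 2.** *Give each node $v$ of a rooted tree a state space $\mathcal X_{n_v}$. Give each edge a matrix $K(v,v')=K(v',v)^\top$ such that $1+x_v^\top K(v,v')x_{v'}$ is always positive. Then the product of these factors is a density compatible with the tree. Any two nodes have density $1+x_v^\top K(v,v')x_{v'}$, where $K(v,v')$ is the product of the edge matrices along the path between them. If all these products are non-zero, the distribution is faithful.*

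**Proof.** Each factor averages to $1$ over either argument. It is therefore a conditional density, and leaves can be averaged out one at a time. Averaging $(1+x^\top Ky)(1+y^\top K'z)$ over $y$ gives $1+x^\top KK'z$. This proves the formula for pairs, and the same argument applies within a forest.

Suppose the path between $v$ and $v'$ avoids $S$. Setting $x_S=0$ turns every factor incident to $S$ into $1$. What remains is a density of the same form on a forest containing this path. So $(X_v,X_{v'})$ has the same distribution given $X_S=0$ as it has marginally. This distribution is dependent when $K(v,v')\ne0$. ∎

**Proof of Proposition 2.** The nodes $p$ and $\tau_0$ are d-connected given $q$ in $G_1$. If $w$ is finitely trivial, Lemma 1 therefore rules out a witness.

Otherwise, take a solution $C$ from Proposition 1(ii). Choose $\eta>0$ small, then $\delta>0$ small depending on $\eta$, and then $\varepsilon$ small depending on both.

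Order $\mathbf U$ with $p$ first. Suppose we are given $N\times N$ matrices $R(c,d)=R(d,c)^\top$ for distinct $c,d\in\mathbf U$. Define $M_c[R]$ as a row of $N\times N$ blocks, one for each unordered pair in $\mathbf U$. Its block $\{c,d\}$ is $\eta I$ if $c<d$ and $\eta^{-1}R(c,d)$ if $c>d$. Its other blocks are zero. Then
$$M_c[R]\,M_d[R]^\top=R(c,d)\qquad(c\ne d),$$
and $M_p[R]$ does not depend on $R$.

Give $o$ the state space $\mathcal X_n$ with $n=N\binom{|\mathbf U|}{2}$, and every other node the state space $\mathcal X_N$. If $v$ is in the branch of $c$, write $\bar v=c$ and let $j(v)$ be the distance from $v$ to $c$ in $G_1$. Let $j_c$ be the largest such distance in this branch.

Define $P_1$ by Lemma 2. Edges within a branch receive $\delta I$. The child $v$ of $o$ in the branch of $c$ receives $K(v,o)=M_c[R]$, where $R(c,d)=\delta^{-j_c-j_d}C(c,d)$. For distinct $v,v'\in\mathbf V$, the path products are
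$$K(v,v')=\begin{cases}\delta^{|j(v)-j(v')|}I,&\bar v=\bar v',\\ \delta^{-j(v)-j(v')}\,C(\bar v,\bar v'),&\bar v\ne\bar v'.\end{cases}\tag{5}$$
In particular, for $\tau=(a,b,c)$,
$$K(a,\tau)=\delta^{-j(\tau)}C(a,b)C(b,c)=K(a,b)K(b,\tau).\tag{6}$$

Define $P_2$ by Lemma 2 on $G_2$, with edge matrices $K'(c,o)=M_c[C]$ and $K'(b,\tau)=K(b,\tau)$. Our order of choices makes all edge matrices as small as required, so both distributions are strictly positive.

The distributions agree on pairs in $\mathbf U$ by (5), on $\{b,\tau\}$ by definition, and on $\{a,\tau\}$ by (6). They agree on $\{o,p\}$ because $p$ is a child of $o$ in both trees and $M_p[R]=M_p[C]$.

Finally, each path product in either tree is a positive multiple of a product of matrices of the forms $I$, $C(c,d)$, $M_c[R]$ and $M_c[C]$. Here paths with endpoint $o$ are read towards $o$. These matrices are non-negative and have no zero row, so their products are non-zero. By Lemma 2, both distributions are faithful. ∎

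To obtain faithfulness with latent variables, we use the direct product of Geiger and Pearl (1993). In the *product* of several distributions, each node holds a tuple whose coordinates come from independent draws of these distributions.

**Lemma 3.** *Suppose finitely many pairs of strictly positive distributions are compatible with a given pair of graphs, and each pair agrees on a given design. Then their products have the same properties. A conditional dependence in any factor also holds in the product.*

**Proof.** Take products of the conditional distributions at every node, including the latent nodes. Marginals of a product are products of marginals, and conditional mutual information adds over factors. ∎

**Proof of Proposition 3.** Let $w$ be finitely trivial, and suppose a witness exists. Condition on any value of $X_{\mathbf Z}$ with positive probability. The conditional distributions are compatible with $F_1$ and $F_2$, and they agree on all pairs.

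For $\tau=(a,b,c)$, the graph $F_2$ implies $a\perp\tau\mid b$. This is because $a$ and $b$ have only latent parents, none of which is a parent of $\tau$. Lemma 1 now gives $p\perp\tau_0\mid\{q\}\cup\mathbf Z$ under the first distribution, contradicting its faithfulness to $F_1^k$.

Now let $w$ not be finitely trivial. We construct a witness in three steps.

*Step 1: matching all pairs.* Let $P_1$ be the distribution from the proof of Proposition 2, restricted to $\mathbf V$. It is faithful to $F_1$, and $\mathbb E_{P_1}[X_vX_{v'}^\top]=K(v,v')$ for $v\ne v'$. Define
$$Y_c=X_c\quad(c\in\mathbf U),\qquad Y_\tau=X_\tau-K(\tau,b)X_b\quad(\tau=(a,b,c)).$$
For $v\ne v'$, put $\Omega(v,v')=\mathbb E_{P_1}[Y_vY_{v'}^\top]$. We have $\Omega(\tau,b)=0$, and $\Omega(\tau,a)=0$ by (6). Thus $\Omega$ vanishes on pairs that are not confounded. By (5), our order of choices makes $\eta^{-1}\Omega$ arbitrarily small.

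Order $\mathbf V$ with $\mathbf U$ first. Let the latent variable $L_{vv'}$ of each confounded pair be uniform on $\mathcal X_N$. Put
$$W_v=\sum_{v'>v}\eta L_{vv'}+\sum_{v'<v}\eta^{-1}\Omega(v,v')L_{vv'},$$
where the sums run over nodes confounded with $v$. Then $\mathbb E[W_vW_{v'}^\top]=\Omega(v,v')$ for $v\ne v'$. Define $P_2$ by the conditional densities
$$1+x_c^\top W_c\quad(c\in\mathbf U),\qquad 1+x_\tau^\top\big(K(\tau,b)x_b+W_\tau\big)\quad(\tau=(a,b,c)).$$
This distribution is strictly positive and compatible with $F_2$, and each variable is uniform.

Every pair has a density of the form $1+x_v^\top Jx_{v'}$, where necessarily $J=\mathbb E_{P_2}[X_vX_{v'}^\top]$. If neither node is a parent of the other, this follows by averaging the product of their conditional densities over their parents. For a pair $\{b,\tau\}$, it follows because $W_\tau$ has mean zero and is independent of $X_b$.

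Under $P_2$, the conditional mean of $Y_v$ given all latent and earlier variables is $W_v$. Hence $\mathbb E_{P_2}[Y_vY_{v'}^\top]=\Omega(v,v')$ for $v\ne v'$. Together with $\mathbb E[X_vX_v^\top]=I$, these moments determine $\mathbb E[X_vX_{v'}^\top]$: first within $\mathbf U$, then between $\mathbf U$ and $\mathcal T$, and then within $\mathcal T$. So $P_1$ and $P_2$ agree on all pairs.

*Step 2: faithfulness to $F_2$.* Let $v,v'$ be d-connected given $S$ in $F_2$.

Suppose first that $S$ contains no parent of $v$ or $v'$. Setting $x_s=0$ turns the conditional density of $s$ into $1$. The nodes $v,v'$, their parents and the latent nodes form an ancestral set disjoint from $S$. Conditioning on $X_S=0$ therefore leaves the distribution of $(X_v,X_{v'})$ unchanged, and it is dependent by (5).

Otherwise, we may assume that $v=\tau=(a,b,c)$ and $b\in S$. We find sets $D\subseteq D^+$ such that:

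- $\{v,v'\}\subseteq D^+\subseteq S\cup\{v,v'\}$ and $|D^+|\ge3$;
- $D$ is connected by confounded pairs;
- every node in $D^+\setminus D$ is a parent of a node in $D$.

If $v'\ne a$, take $D=\{\tau,v'\}$ and $D^+=D\cup\{b\}$.

If $v'=a$, then $S\setminus\{b\}$ contains a node $s$ that is not a triple of the form $(a,b,\cdot)$. Indeed, such triples have observed parent $b$ and share no latent parent with $a$ or $b$. If $S\setminus\{b\}$ contained only these, $S$ would d-separate $\tau$ from $a$. The pairs $\{s,\tau\}$ and $\{a,b\}$ are confounded. Take $D^+=\{\tau,s,a,b\}$. If $s$ is confounded with $a$ or $b$, take $D=D^+$. If not, $s$ has the form $(b,a,\cdot)$ and hence has parent $a$, so take $D=\{\tau,s\}$.

We now use a parity construction of the kind in Evans (2018). Let all variables take values $\pm1$. Choose a spanning tree of confounded pairs on $D$, and assign each node of $D^+\setminus D$ to one child in $D$. Give $d\in D$ the conditional density $1+\tfrac12x_d\xi_d$, where $\xi_d$ is the product of the latent variables on its tree edges and of its assigned parents. Let all other variables be independent and uniform.

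Expand the product of these densities and average over the latent variables. A term survives only if it involves both ends or neither end of each tree edge. The resulting density is
$$1+2^{-|D|}\prod_{d\in D^+}x_d.$$
It is strictly positive, has uniform pair marginals, and makes $v,v'$ dependent given $S$. Pair it with the uniform distribution, which is compatible with $F_1$.

Applying Lemma 3 to $(P_1,P_2)$ and all these pairs gives a strictly positive witness for $k=2$.

*Step 3: general $k$.* Identify the state space of each $v\in\mathbf V$ in this witness with a cyclic group. Let the variables $X_z$, $z\in\mathbf Z$, be independent and uniform on the product of these groups. In both distributions, replace $X_v$ by
$$X_v+\sum_{z\in\mathbf Z}(X_z)_v.$$
The results are strictly positive. They are compatible with $F_1^k$ and $F_2^k$, because each node can subtract these shifts from its observed parents in $\mathbf V$.

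A dataset that omits a node of $\mathbf Z$ is uniform under both distributions. Every other dataset consists of $\mathbf Z$ and a pair in $\mathbf V$. So the distributions agree on the design.

Let $v,v'$ be d-connected given $S$ in one of the graphs. If $\mathbf Z\subseteq S$, the required dependence follows from the case $k=2$. Otherwise, either $v$ or $v'$ lies in $\mathbf Z$ and they are adjacent, or they have a common parent in $\mathbf Z\setminus S$. These one or two edges occur in both graphs. Make them noisy binary copies and make everything else independent and uniform. This strictly positive distribution is compatible with both graphs and has the required dependence. Lemma 3 completes the proof. ∎

**Proof of Corollary 1.** Fix the sizes of all state spaces. The existence of a witness is then a finite Boolean combination of polynomial equations and inequalities in the conditional probabilities, so it is decidable (Tarski, 1951). By trying all sizes, we can recursively enumerate the indistinguishable instances.

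A proof system as in (i) would enumerate the distinguishable instances, and a bound as in (ii) would make the search finite. Either would give a decision procedure, contradicting Propositions 2 and 3.

For (iii), distinguishability is monotone in $k$. By Remark 2, the least $k$ for $F_1,F_2$ is at most $3$. By Proposition 3, it is at most $2$ if and only if $w$ is finitely trivial. ∎

**Proof of Proposition 4.** Take the premises $a\perp c\mid b$ for $(a,b,c)\in\mathcal T$, and the conclusion $p\perp r\mid q$.

Let $w$ be finitely trivial, and let a distribution satisfy the premises. By (A1), its operators solve the triple system. Then (1) and (A2) give $I(p;r)\le I(p;q)$. The premise $p\perp q\mid r$ gives $I(p;r)=I(p;q)+I(p;r\mid q)$, so the conclusion holds.

Otherwise, take $C$ from Proposition 1(ii) and write $\gamma_{ab}=x_a^\top C(a,b)x_b$. For small $\varepsilon$, the function
$$1+\sum_{\{a,b\}\subseteq\mathbf U}\gamma_{ab}+\sum_{(a,b,c)\in\mathcal T}\big(\gamma_{ab}\gamma_{bc}-\gamma_{ac}\big)$$
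is strictly positive on $\mathcal X_N^{\mathbf U}$. Each summand of either sum averages to zero over any one of its variables. For the variable $x_b$ in the second sum, this is the equation $C(a,c)=C(a,b)C(b,c)$. The function is thus a density with pair marginals $1+\gamma_{ab}$.

No two triples have the same elements, so the marginal on $(a,b,c)\in\mathcal T$ is $(1+\gamma_{ab})(1+\gamma_{bc})$. All premises therefore hold. The conclusion would imply (1) for these matrices, so it fails.

For Gaussian vectors, normalise each covariance to the identity and let $C(a,b)$ be the cross-covariance. Then $a\perp c\mid b$ is equivalent to $C(a,c)=C(a,b)C(b,c)$. If $w$ is finitely trivial, Proposition 1(i) gives the implication. Otherwise, for small $\varepsilon$, the matrices of Proposition 1(ii) are the off-diagonal blocks of a positive definite covariance matrix that violates it. ∎
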